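# Conic Discretizations of Pointwise Bound Constraints under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse grids approximate functions of mixed smoothness $r$ on the $d$-dimensional cube with error $N^{-r}$, up to logarithms. We study what becomes of this rate when the bounds $0\le v\le1$ have to be expressed by a convex program of size $N$, fixed in advance. The program may use any basis, auxiliary variables, linear matrix inequalities, and arbitrary convex constraints on boundedly many variables. For every $r>0$, we prove that a discrete feasible set which respects the bounds has worst-case error at least $N^{-2r/d}$ up to logarithms, even in $L^1$. Thus the constraint restores the curse of dimensionality. For $r\le1$ this order is attained by Haar wavelets on a sparse grid, using an exact description of the bounds by nonnegative generators. If the bounds may be violated and all errors are measured in $L^p$, the optimal exponent tends to $\min\{r,1/p\}$ as $d\to\infty$.

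Keywords: Wavelets, Sparse Grids, Bound Constraints, Mosco Convergence, Extended Formulations

AMS MSC: 65T60, 65K10, 41A29, 41A63, 49J53, 90C22

## 1 Introduction

Wavelets oscillate, so a pointwise inequality is hard to read off from wavelet coefficients. Dahlke and Surowiec [5] avoid this difficulty by imposing the inequality on the coefficients of a nonnegative single-scale basis, which the fast wavelet transform links to the multiscale basis. They prove Mosco convergence of the resulting sets on an interval and point to extensions to higher dimensions.

In higher dimensions, a principal reason to use wavelets is that one can discard most of the tensor product basis. Consider
$$C:=\{v\in L^1(\Omega)\mid 0\le v\le1\ \text{a.e.}\},\qquad \Omega=[0,1)^d,\quad d\ge2,$$
and suppose that $u\in C$ has mixed smoothness $r\le1$. On a full grid, the method of [5] approximates $u$ by a feasible function with error of order $N^{-r/d}$. A sparse grid achieves $N^{-r}$ up to logarithms [4, 8], but it has no single-scale basis and its projections do not preserve the bounds. Practical remedies insert additional grid points [10]. This raises the question of whether any discretization of $C$ retains the sparse grid rate.

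We answer this question for convex programs of size $N$ built from linear equations, linear matrix inequalities, and convex constraints on boundedly many variables (Definition 1). The dimension $d$ is fixed, errors are worst-case errors over a mixed Hölder ball, and logarithms are suppressed in the following summary.

1. If the discrete set lies in $C$, its error in every $L^p$-norm is at least $N^{-2r/d}$, for every $r>0$.
2. For $r\le1$, this order is attained with linear inequalities. The cost of accuracy $\varepsilon$ is $\varepsilon^{-d/(2r)}$, the square root of the full grid cost. In this range the bounds are free of charge exactly when $d=2$.
3. If the discrete set may leave $C$, and approximation error and violation are both measured in $L^p$, then for $r\le1$ the optimal exponent lies between
$$\min\Big\{r,\ \frac1p+\frac2d\Big(r-\frac1p\Big)\Big\}\qquad\text{and}\qquad\min\Big\{r,\ \frac1p+\frac{2r}d\Big\}.$$
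The second bound holds for every $r>0$.

Several ingredients come from other fields. The upper bound uses junction tree elimination [19] on a partition similar to that of Overmars and Yap [17]. The exponent $d/2$ is familiar from their work and from conditional running time bounds for problems about boxes [1]. The relaxed discretization uses constraint sampling [6].

Our lower bounds are unconditional and start from the factorization principle of [11, 20]. The closest earlier result is due to Lee, Raghavendra and Steurer [14]. For quadratic functions of $d$ variables, each selected among $n$ candidates, their theorem bounds the total order of the matrix blocks from below by roughly $n^{d/4}$. See [13] for a recent strengthening of the dependence on the test function, and [9] for bounds in terms of treewidth. To identify the rate, we need the exponent $d$ for the total dimension of the blocks, for any mixture of block sizes, and stably under $L^1$-perturbations. We take from [14] the use of pattern matrices and of low-degree matrix polynomials. We combine these with the clique-free graphs of Bishnoi, Ihringer and Pepe [2] and an almost orthogonal decomposition of the kind used for high-dimensional expanders [7, 12].

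Section 2 fixes the setting. Section 3 contains the constructions and Section 4 the lower bounds. Section 5 draws the consequences for convergence rates and variational problems.

## 2 Notation and Preliminary Results

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_p$ and $\operatorname{dist}_p$ for the norm and distance in $L^p(\Omega)$, $1\le p\le\infty$. Constants $c$, and those hidden in $\lesssim$ and $\eqsim$, depend only on $d$, $r$, $p$ and the number $\kappa$ in Definition 1. Throughout, $N\ge2$. We fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$.

### 2.1 Mixed Smoothness and Haar Wavelets

Write $r=r_0+\gamma$ with $r_0\in\mathbb N_0$ and $0<\gamma\le1$. Let $\Delta_{i,h}$ be the first difference with step $h$ in $x_i$. The ball $\mathbb B^r$ consists of the functions $u$ whose derivatives $\partial^\nu u$ with $\max_i\nu_i\le r_0$ are continuous on $\overline\Omega$ and satisfy
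$$\Big|\prod_{i\in T}\Delta_{i,h_i}\,\partial^\nu u\Big|\le\prod_{i\in T}|h_i|^\gamma\qquad\text{for all }T\subset[d],$$
wherever the left side is defined. The case $T=\emptyset$ is included, so $\mathbb B^r\subset\mathbb B^1$ for $r>1$. We set $U^r:=C\cap\mathbb B^r$.

For $\ell\in\mathbb N_0^d$, let $|\ell|=\sum_i\ell_i$, and let $\mathcal P_\ell$ be the space of piecewise constant functions on the dyadic grid with mesh sizes $2^{-\ell_i}$. Its *generators* are the characteristic functions of the cells. In one variable, let $P_j$ be the averaging operator on scale $2^{-j}$, and put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. With $Q_\ell=Q_{\ell_1}\otimes\dots\otimes Q_{\ell_d}$, the sparse grid space and its projection are
$$V_J:=\sum_{|\ell|\le J}\mathcal P_\ell,\qquad \Pi_J:=\sum_{|\ell|\le J}Q_\ell,\qquad \dim V_J\eqsim (J+1)^{d-1}2^J.$$
For $j\ge1$, every value of $Q_jg$ is $\pm\frac12$ times an average of differences of $g$ with step $2^{-j}$. Hence, for $u\in\mathbb B^r$ and $r\le1$,
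$$\|Q_\ell u\|_\infty\le2^{-r|\ell|},\qquad \|u-\Pi_Ju\|_\infty\le\tau_J:=\sum_{|\ell|>J}2^{-r|\ell|}\lesssim (J+1)^{d-1}2^{-rJ}.\tag{2.1}$$

### 2.2 Formulations and Set-Convergence

**Definition 1.** Fix $\kappa\in\mathbb N$. A *formulation* of a nonempty set $K\subset L^1(\Omega)$ is a representation
$$K=\Phi\Big(\mathcal A\cap\prod_b\mathcal K_b\Big).$$
Here the $\mathcal K_b$ are finitely many closed convex cones in Euclidean spaces $H_b$, the set $\mathcal A\subset\prod_bH_b$ is an affine subspace, and $\Phi$ is an affine map. Each $\mathcal K_b$ is either the positive semidefinite cone in a space of symmetric matrices of any order, or an arbitrary closed convex cone with $\dim H_b\le\kappa$. The *size* is $\sum_b\dim H_b$.

This covers linear and semidefinite programs, exponential cone constraints if $\kappa\ge3$, and the discretizations in [5]. Linear equations and changes of basis are not charged.

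The two conditions of Mosco convergence [16] ask that feasible functions can be approximated, and that limits of discrete functions are feasible. We quantify them as follows.

**Definition 2.** For $K\subset L^1(\Omega)$, let
$$\operatorname{app}_p(K):=\sup_{u\in U^r}\operatorname{dist}_p(u,K),\qquad \operatorname{vio}_p(K):=\sup_{v\in K}\operatorname{dist}_p(v,C).$$
With infima over sets that have a formulation of size at most $N$, let
$$E_p^{\rm in}(N):=\inf_{K\subset C}\operatorname{app}_p(K),\qquad E_p(N):=\inf_K\big(\operatorname{app}_p(K)+\operatorname{vio}_p(K)\big).$$

We call a matrix $M(S,y)$ a *block of order $m$* if $M(S,y)=\operatorname{tr}(A_SB_y)$ with positive semidefinite $m\times m$ matrices $A_S$ and $B_y$. The next lemma is a version of the factorization theorem in [11].

**Lemma 3.** Let $K$ have a formulation of size at most $N$. Let $v_y\in K$, and let $\lambda_S$ be affine functionals that are nonnegative on $K$. Then the matrix $\lambda_S(v_y)$ is a sum of blocks whose orders satisfy $\sum_bm_b^2\le2N+1$, and of at most $N$ nonnegative matrices of rank at most $\kappa$.

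*Proof.* Take a relative interior point of $\mathcal A\cap\prod_b\mathcal K_b$. Replace each $\mathcal K_b$ by the face that has the $b$-th component of this point in its relative interior, and replace $H_b$ by the span of that face. The feasible set is unchanged, faces of semidefinite cones are semidefinite cones, and Slater's condition now holds. Conic duality gives $a_S\ge0$ and $A_S^b\in\mathcal K_b^*$ such that
$$\lambda_S(\Phi B)=a_S+\sum_b\langle A^b_S,B^b\rangle$$
for all feasible $B$. Insert a feasible preimage of $v_y$. The term $a_S$ is a block of order one. $\square$

**Lemma 4.** (i) Let $X\subset L^\infty(\Omega)$ be a finite dimensional space containing the constants. Then $\operatorname{dist}_\infty(u,C\cap X)\le2\operatorname{dist}_\infty(u,X)$ for every $u\in C$.

(ii) If $K$ has a formulation of size at most $N$, then $\operatorname{app}_1(K)\gtrsim N^{-r}$.

*Proof.* (i) If $v\in X$ and $\|u-v\|_\infty\le\tau$, then $(v+\tau)/(1+2\tau)$ lies in $C\cap X$ and is within $2\tau$ of $u$.

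(ii) Let $n=2N+2$. For small $c>0$, the functions $\frac12+cn^{-r}\sum_{a\in[n]}t_a\chi(nx_1-a+1)$ with $t\in[-1,1]^n$ belong to $U^r$. Map $v$ to the vector of means of $v-\frac12$ over the $n$ slabs $\{nx_1-a+1\in[1/4,3/4]\}$. This map is $2n$-Lipschitz from $L^1$ to $\ell_1^n$. It sends the above functions to $cn^{-r}t$, and it sends $K$ into a subspace of dimension $N+1$. Some point of $[-1,1]^n$ has $\ell_1$-distance at least $n-(N+1)=n/2$ from such a subspace [18, Chapter VI]. Hence $2n\operatorname{app}_1(K)\ge cn^{1-r}/2$. $\square$

## 3 Bilateral Constraints on Sparse Grids

### 3.1 Approximation by Haar Wavelets

The smallest full grid that carries $V_J$ has $2^{Jd}$ cells. We replace it by a family of anisotropic grids.

Let $J=2L\ge2$ and $\mathcal P^0:=\mathcal P_{(L,\dots,L)}$. For $i\in[d]$ and $0\le t\le L$, let $\mathcal P^{i,t}$ be the space with level $L+t$ in direction $i$ and level $L-t$ in all other directions. Thus $\mathcal P^{i,0}=\mathcal P^0$. If $|\ell|\le J$ and $\ell_i=L+t>L$, then all other entries of $\ell$ are at most $L-t$. Consequently,
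$$V_J\subset\mathcal P^0+\sum_{i=1}^d\sum_{t=1}^L\mathcal P^{i,t}.\tag{3.1}$$
The number of generators on the right is
$$N_J=2^{Ld}\Big(1+d\sum_{t=1}^L2^{-(d-2)t}\Big).$$
This equals $(J+1)2^J$ for $d=2$ and is at most $(d+1)2^{Jd/2}$ for $d\ge3$.

**Lemma 5.** Every $v\in V_J$ can be written as $v=g_0+\sum_{i,\,t\ge1}g_{i,t}$ with $g_0\in\mathcal P^0$ and $g_{i,t}\in\mathcal P^{i,t}$, where
$$g_{i,t}\ge0\qquad\text{and}\qquad\min g_0=\min v.$$
In particular, $v\ge0$ if and only if $v$ is a nonnegative combination of these $N_J$ generators. The decomposition can be computed from the wavelet coefficients in $O(N_J)$ operations.

*Proof.* Start from any decomposition given by (3.1), and regard each term as a function of the binary digits of $x$. For each $i$, carry out the following step for $t=L,L-1,\dots,1$.

Let $\mu$ be the minimum of $g_{i,t}$ over the two values of digit $L+t$ of $x_i$. It depends on the first $L+t-1$ digits of $x_i$ and the first $L-t$ digits of the other coordinates, so $\mu\in\mathcal P^{i,t-1}$. Subtract $\mu$ from $g_{i,t}$ and add it to $g_{i,t-1}$, where $g_{i,0}$ means $g_0$. From now on $g_{i,t}\ge0$, and whatever the other digits are, one value of digit $L+t$ of $x_i$ makes $g_{i,t}$ vanish.

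At the end, $v\ge g_0$. Conversely, fix the first $L$ digits of all coordinates. For each $i$, choose the digits $L+1,\dots,2L$ of $x_i$ successively so that $g_{i,1},\dots,g_{i,L}$ vanish. The choices for different $i$ do not interfere, because $g_{i,t}$ involves fewer than $L$ digits of the other coordinates. Thus $v=g_0$ somewhere in every cell of $\mathcal P^0$.

The initial decomposition requires one inverse wavelet transform per grid, and the sweep is linear in the number of cells. $\square$

**Theorem 6.** For even $J\ge2$, the set $C_J:=C\cap V_J$ has a polyhedral formulation of size $2N_J$, and these sets converge to $C$ in the sense of Mosco in $L^2(\Omega)$. If $r\le1$, then $\operatorname{app}_\infty(C_J)\le2\tau_J$, and therefore
$$E_p^{\rm in}(N)\lesssim N^{-2r/d}(\log N)^d\qquad(1\le p\le\infty).$$

*Proof.* Apply Lemma 5 to $v$ and to $1-v$. The variables are the two nonnegative coefficient vectors, and all remaining conditions are linear equations.

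The sets $C_J$ lie in the weakly closed set $C$. Every $u\in C$ is the strong limit of its cell averages on the isotropic grids of level $\lfloor J/d\rfloor$, and these belong to $C_J$. This is Mosco convergence.

The error bound follows from (2.1) and Lemma 4(i). For the last assertion, take the largest even $J$ with $2N_J\le N$. $\square$

### 3.2 Allowing a Small Violation

A better rate is possible if only the coarse scales are constrained everywhere and the fine scales are controlled by sampling.

**Theorem 7.** Let $r\le1$ and $\rho:=\min\{r,\frac1p+\frac2d(r-\frac1p)\}$. Then $E_p(N)\lesssim N^{-\rho}(\log N)^c$, and polyhedral formulations suffice.

*Proof.* By Theorem 6 we may assume $p<\infty$, and we may assume that $N$ is large. Let $J$ be maximal with $\dim V_J\le N$, and let $J_0$ be the largest even number with $N_{J_0}\le N$. Then $J_0\le J$. Up to logarithms, $2^J$ is of order $N$ and $2^{J_0}$ is of order $N^{2/d}$.

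We use the $\varepsilon$-net theorem [3]: for a family of Vapnik–Chervonenkis dimension at most $D$, with probability at least $1-1/(2N)$, a sample of $N$ independent uniform points meets every member of measure exceeding $cD\log N/N$. The sets $\{g>0\}$ with $g\in V_j$ form a family of dimension at most $\dim V_j$. Since $J+1\le N$, there are points $x^1,\dots,x^N$ such that, for all $j\le J$ and $g\in V_j$,
$$g(x^a)\le0\ \text{ for all }a\in[N]\quad\Longrightarrow\quad|\{g>0\}|\lesssim\frac{\log N}{N}\dim V_j.\tag{3.2}$$

Let $K$ consist of the functions $v\in V_J$ with
$$\|Q_\ell v\|_\infty\le2^{-r|\ell|}\ \ (|\ell|\le J),\qquad -\tau_{J_0}\le\Pi_{J_0}v\le1+\tau_{J_0},\qquad-\tau_J\le v(x^a)\le1+\tau_J\ \ (a\in[N]).$$
The first condition is a box constraint on the wavelet coefficients, and the second is a rescaled copy of $C_{J_0}$. Thus $K$ has a polyhedral formulation of size $O(N)$. By (2.1), it contains $\Pi_Ju$ for every $u\in U^r$, so $\operatorname{app}_p(K)\le\tau_J$.

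For $v\in K$ and $j\le J$, we have $\|v-\Pi_jv\|_\infty\le\tau_j-\tau_J$. Hence $\Pi_jv\ge-\tau_j$ at all sample points, and
$$\{v<-2\tau_j\}\subset\{\Pi_jv<-\tau_j\}.$$
The set on the right is empty for $j=J_0$, and in general its measure is bounded by (3.2). Summing over the level sets of $v$ gives
$$\|(-v)_+\|_p^p\lesssim\tau_J^p+\frac{\log N}N\sum_{J_0<j\le J}\tau_{j-1}^p\dim V_j.$$
The same bound holds for $(v-1)_+$. Up to logarithms, the $j$-th summand is $2^{j(1-rp)}$. The right side is therefore of order $N^{-rp}$ if $rp\le1$, and of order $N^{-1-2(rp-1)/d}$ otherwise. $\square$

### 3.3 Remarks and Extensions

First, Lemma 5 also handles variable bounds $\xi_0,\xi_1\in\mathbb B^r$ with $r\le1$. For even $J$, the set
$$\{v\in V_J\mid\Pi_J\xi_0-2\tau_J\le v\le\Pi_J\xi_1+2\tau_J\}$$
is described by $2N_J$ inequalities. It contains $\Pi_Ju$ whenever $u\in\mathbb B^r$ and $\xi_0\le u\le\xi_1$, and its elements violate these bounds by at most $3\tau_J$.

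Second, let $r>0$ be arbitrary and $\kappa>\binom{d+r_0}{d}$. The polynomials of degree at most $r_0$ with values in $[0,1]$ on a given cube form a section of an admissible cone. Taylor's theorem on a full grid and Lemma 4(i) then give
$$E^{\rm in}_\infty(N)\lesssim N^{-r/d}.\tag{3.3}$$

## 4 Lower Bounds for Arbitrary Formulations

We now show that the exponent in Theorem 6 cannot be improved. The functions that cause the difficulty are sums of bivariate terms oscillating on scale $1/n$. Mixed smoothness allows them an amplitude of order $n^{-2r}$, but certifying their nonnegativity requires size about $n^d$. In Sections 4.1 and 4.2 we assume $d\ge3$.

### 4.1 A Finite Configuration

The *maximal correlation* $\varrho(X;Y)$ of two random variables is the least $\varrho$ such that $\operatorname{Var}\mathbb E[g(X)\mid Y]\le\varrho^2\operatorname{Var}g(X)$ for all $g$. Equivalently, it is the largest correlation between a function of $X$ and a function of $Y$. In particular, it is symmetric.

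**Lemma 8.** There are a finite set $Z$, a symmetric relation $\perp$ on $Z$, and probability measures $\mu_T$ on $Z^T$ for $T\subsetneq[d]$, with the following properties.

1. No $d$-tuple in $Z$ is pairwise related, whereas each $\mu_T$ is supported on pairwise related tuples.
2. If $T'\subset T$, then $\mu_{T'}$ is a marginal of $\mu_T$.
3. If $I,I',I_0\subset T$ are disjoint, then under $\mu_T$, conditioned on any value of $z_{I_0}$, we have $\varrho(z_I;z_{I'})\le2^{-d}$.

*Proof.* We use the graph and the eigenvalue argument of [2]. Let $q$ be a large odd prime, and equip $\mathbb F_q^d$ with a nondegenerate symmetric bilinear form whose determinant is a nonsquare. Let $Z$ be the set of lines spanned by vectors $z$ with $\langle z,z\rangle=1$, and let $\perp$ be orthogonality. A pairwise orthogonal $d$-tuple would give an orthonormal basis, and hence a square determinant. So there is no such tuple.

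The orthogonal complement of a pairwise orthogonal $j$-tuple is nondegenerate of dimension $e=d-j$. For $e\ge2$, it contains at least $q^{e-1}-q^{e-2}$ solutions of $\langle z,z\rangle=1$ [15, Theorems 6.26 and 6.27], and thus at least $q^{e-1}/3$ elements of $Z$. We may therefore let $\mu_T$ be the uniform measure on pairwise orthogonal tuples. By Witt's extension theorem, the orthogonal group acts transitively on such tuples of a given length. Marginals of $\mu_T$ are invariant under this group and hence uniform. This proves the first two properties.

Condition on a $j$-tuple with $e=d-j\ge3$. Two further entries form a uniformly distributed ordered edge of a regular graph of degree at least $q^{e-2}/3$. Its adjacency matrix is a principal submatrix of the orthogonality matrix $\mathsf A$ of all lines in the complement. Counting the lines in a hyperplane and in the intersection of two hyperplanes shows that $\mathsf A^2-q^{e-2}I$ is a multiple of the all-ones matrix. By interlacing, all eigenvalues of our graph except the largest have modulus at most $q^{(e-2)/2}$. The two entries thus have maximal correlation at most $3q^{-1/2}$.

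Finally, the law of total variance gives
$$\varrho(X;(Y,Y'))^2\le\varrho(X;Y)^2+\max_y\varrho(X;Y'\mid Y=y)^2.$$
Applying this repeatedly in both arguments yields $\varrho(z_I;z_{I'})^2\le9|I||I'|/q$, also after conditioning on $z_{I_0}$. It remains to take $q\ge9d^24^d$. $\square$

We fix this configuration and define
$$f(z):=\#\{i<j\mid z_i\not\perp z_j\}-1,\qquad z\in Z^d.$$
By the first property, $0\le f\le d^2/2$.

From now on, $\mathbb E$ refers to uniform distributions. We use the orthogonal Hoeffding (ANOVA) decomposition $h=\sum_{T\subset[d]}h_T$ of a function on $Z^d$. The component $h_T$ depends only on $z_T$ and has mean zero in each of these variables. For $h$ with values in a Euclidean space, we write $\|h\|^2=\mathbb E|h|^2$ and
$$\theta(h):=\sum_{T\cup T'=[d]}\|h_T\|\,\|h_{T'}\|.$$

**Lemma 9.** There is a function $W:Z^d\to\mathbb R$ such that $\mathbb E[Wf]\le-\frac12$ and
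$$\mathbb E\big[W|h|^2\big]\ge-c\,\theta(h)$$
for every function $h$ from $Z^d$ to any Euclidean space.

*Proof.* Let $w_T$ be the density of $\mu_T$ with respect to the uniform measure, and put
$$W_0:=\sum_{T\subsetneq[d]}(-1)^{d-1-|T|}w_T.$$
On averaging over $z_i$, all terms cancel in pairs except $w_{[d]\setminus\{i\}}$. Hence $\mathbb E[W_0g]=\int g\,d\mu_T$ whenever $g$ depends only on $z_T$ and $T\ne[d]$. Since $d\ge3$, this gives $\mathbb E[W_0f]=-1$.

Let $\mathcal F$ be a family of subsets of $[d]$ with $T\cup T'\ne[d]$ for all $T,T'\in\mathcal F$. We claim that
$$\mathbb E\big[W_0|g|^2\big]\ge0\qquad\text{if }g=\sum_{T\in\mathcal F}g^T(z_T).\tag{4.1}$$
We may assume that $g$ is real-valued and that $\mathcal F$ is closed under taking subsets. Proceed from larger to smaller sets, and move projections into the terms with smaller index sets. In this way we arrange that $g^T$ is orthogonal in $L^2(\mu_T)$ to all functions of $z_{T'}$ with $T'\subsetneq T$.

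Then $\int g^Tg^{T'}d\mu_{T\cup T'}=0$ if one of the sets strictly contains the other. If they are incomparable, both functions have conditional mean zero given $z_{T\cap T'}$, and Lemma 8 yields
$$\Big|\int g^Tg^{T'}d\mu_{T\cup T'}\Big|\le2^{-d}\|g^T\|_{L^2(\mu_T)}\|g^{T'}\|_{L^2(\mu_{T'})}.$$
As $|\mathcal F|\le2^d$, the diagonal terms dominate, and (4.1) follows.

Given $h$, take $\mathcal F=\{T\mid\|h_T\|^2>\theta(h)\}$. By the definition of $\theta$, no two members of $\mathcal F$, equal or not, cover $[d]$. Let $g=\sum_{T\in\mathcal F}h_T$. Then $\|g\|\le\|h\|$ and $\|h-g\|^2\le2^d\theta(h)$. From (4.1) and Young's inequality,
$$\mathbb E\big[W_0|h|^2\big]\ge-2\max|W_0|\,\|h\|\,\|h-g\|\ge-d^{-2}\|h\|^2-c\,\theta(h).$$
Thus $W:=W_0+d^{-2}$ has both properties. $\square$

### 4.2 Approximate Factorizations

Let $w:=\max|W|$. Let $S\in[n]^d$ and $y=(y_{i,a})\in Z^{[d]\times[n]}$ be independent and uniform, and write $y_S=(y_{1,S_1},\dots,y_{d,S_d})$. Later, $S$ will be a cell of a full grid, and $y$ will assign a label to each grid interval in each direction. For a single matrix, $\|\cdot\|_{\rm op}$ is the operator norm and $|\cdot|$ is the Frobenius norm.

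**Lemma 10.** Let $A_S$ and $B_y$ be positive semidefinite $m\times m$ matrices with $\mathbb E_SA_S\preceq I$ and $\operatorname{tr}B_y\le d^2$. Put $\sigma^2=\mathbb E_S\|A_S\|_{\rm op}^2$, and suppose that $\beta=\mathbb E_y\operatorname{tr}B_y>0$. Then, for all $k\in\mathbb N$,
$$\mathbb E_{S,y}\big[W(y_S)\operatorname{tr}(A_SB_y)\big]\ge w\beta\Big[1-\Big(\frac{md^2}\beta\Big)^{1/(2k)}\Big(1+c\,\sigma\Big(\frac kn\Big)^{d/2}\Big)\Big].$$

*Proof.* Define
$$G_y:=I-w^{-1}\mathbb E_S[W(y_S)A_S]\succeq0,\qquad R_y:=G_y^k.$$
The function $R$ is a sum of terms that each involve at most $dk$ entries of $y$. Its Hoeffding decomposition $R=\sum_\alpha R_\alpha$ therefore runs over sets $\alpha\subset[d]\times[n]$ with $|\alpha|\le dk$. For $T\subset[d]$, let $S_T=\{(i,S_i)\mid i\in T\}$ and
$$\omega_T(S):=\sum_{\alpha\supset S_T}\|R_\alpha\|^2.$$
A given $\alpha$ contains $S_T$ with probability at most $(dk/n)^{|T|}$, so $\mathbb E_S\,\omega_T\le(dk/n)^{|T|}\|R\|^2$.

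Fix $S$ and the entries $y'$ of $y$ outside $S_{[d]}$, and regard $h=A_S^{1/2}R_y$ as a function of $z=y_S$. Its component $h_T$ is the sum of $A_S^{1/2}R_\alpha$ over those $\alpha$ with $\alpha\cap S_{[d]}=S_T$. By orthogonality,
$$\mathbb E_{y'}\|h_T\|^2\le\|A_S\|_{\rm op}\,\omega_T(S).$$
If $T\cup T'=[d]$, then $\omega_{T'}\le\omega_{[d]\setminus T}$. Moreover, $\omega_T$ and $\omega_{[d]\setminus T}$ depend on disjoint entries of $S$ and are thus independent. The Cauchy–Schwarz inequality gives
$$\mathbb E_{S,y'}\|h_T\|\|h_{T'}\|\le\mathbb E_S\Big[\|A_S\|_{\rm op}\,(\omega_T\,\omega_{[d]\setminus T})^{1/2}\Big]\le\sigma\Big(\frac{dk}n\Big)^{d/2}\|R\|^2.$$
Now apply Lemma 9 and average over $S$ and $y'$. Since $\|R\|^2=\mathbb E\operatorname{tr}G^{2k}$, we obtain, with $\eta=c\,\sigma(k/n)^{d/2}$,
$$\mathbb E\operatorname{tr}\big((I-G)G^{2k}\big)=w^{-1}\mathbb E_{S,y}\big[W(y_S)|A_S^{1/2}R_y|^2\big]\ge-\eta\,\mathbb E\operatorname{tr}G^{2k}.$$

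Let $X\ge0$ be a uniformly chosen eigenvalue of the random matrix $G_y$. We have shown that $\mathbb EX^{2k+1}\le(1+\eta)\mathbb EX^{2k}$. By Jensen's inequality, $(\mathbb EX^{2k})^{1+1/(2k)}\le\mathbb EX^{2k+1}$. Therefore
$$\mathbb E\|G\|_{\rm op}^{2k}\le m\,\mathbb EX^{2k}\le m(1+\eta)^{2k}.$$
Jensen's inequality for the probability density $\operatorname{tr}B_y/\beta\le d^2/\beta$ then gives
$$\mathbb E\operatorname{tr}(G_yB_y)\le\mathbb E\big[\|G_y\|_{\rm op}\operatorname{tr}B_y\big]\le\beta\Big(\frac{md^2}\beta\Big)^{1/(2k)}(1+\eta).$$
The left side in the assertion equals $w(\beta-\mathbb E\operatorname{tr}(G_yB_y))$. $\square$

**Proposition 11.** Let $\delta:=1/(8w(d^2+2))$. Suppose that $M$ is a sum of blocks of orders $m_b$ with $\sum_bm_b^2\le N$, and that
$$\mathbb E_{S,y}|M(S,y)-f(y_S)|\le\delta.$$
Then $n^d\lesssim N(\log N)^d$.

*Proof.* Write $M=\sum_b\operatorname{tr}(A^b_SB^b_y)$. For each $y$ with $\mathbb E_S|M(S,y)-f(y_S)|>\mathbb E_Sf(y_S)$, replace all $B_y^b$ by zero. This does not increase the error, and afterwards $\mathbb E_SM(S,y)\le d^2$ for every $y$.

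Restrict each block to the range of $\mathbb E_SA_S^b$, and apply a congruence so that $\mathbb E_SA^b_S=I$. Then $\sum_b\operatorname{tr}B_y^b\le d^2$, so the numbers $\beta_b=\mathbb E_y\operatorname{tr}B_y^b$ satisfy $\sum_b\beta_b\le d^2$. Discard the blocks with $\beta_b\le\delta/N$. The error is now at most $2\delta$.

Call $S$ *good* if $\sum_b\beta_b\operatorname{tr}A_S^b/m_b\le2d^2$. By Markov's inequality, at least half of all $S$ are good. Since $y_S$ is uniform on $Z^d$ for each fixed $S$, Lemma 9 gives
$$\mathbb E_{S,y}\big[\mathbf 1_{\{S\text{ good}\}}W(y_S)M(S,y)\big]\le-\tfrac14+2w\delta.\tag{4.2}$$

We bound the left side from below by applying Lemma 10 to $\mathbf 1_{\{S\text{ good}\}}A_S^b$ and $B^b_y$. The operator norm of the former matrix is at most $2d^2m_b/\beta_b$ and has mean at most $m_b$. Thus $\sigma_b^2\le2d^2m_b^2/\beta_b$, and
$$\sum_b\beta_b\sigma_b\le\sqrt2\,d\sum_bm_b\beta_b^{1/2}\le d^2\sqrt{2N}.$$
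Choose $k\lesssim\log N$ with $(N^2d^2/\delta)^{1/(2k)}\le1+\delta$. Summing over the blocks, the left side of (4.2) is at least
$$-wd^2\delta-c\sqrt N\,(k/n)^{d/2}.$$
By the choice of $\delta$, it follows that $\frac18\le c\sqrt N(k/n)^{d/2}$. $\square$

Because Proposition 11 tolerates an error in the mean, it also applies to general cones of bounded dimension.

**Lemma 12.** Let $M\ge0$ have rank at most $\kappa$, and let $0<\eta\le1$. There is a sum $\widetilde M$ of at most $(3/\eta)^\kappa$ blocks of order one with $\mathbb E|M-\widetilde M|\le\eta\,\mathbb EM$.

*Proof.* Normalize the nonzero columns $M(\cdot,y)$ in the norm $\mathbb E_S|\cdot|$. They lie on the unit sphere of a space of dimension at most $\kappa$. By comparison of volumes, a maximal $\eta$-separated subset of them has at most $(3/\eta)^\kappa$ elements. Replace each column by its norm times the element of this subset nearest to its normalization. $\square$

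### 4.3 The Main Estimate

**Theorem 13.** Let $d\ge2$, $r>0$ and $1\le p\le\infty$. If $K$ has a formulation of size at most $N$, then
$$\operatorname{app}_1(K)+\big(N(\log N)^d\big)^{1/p}\operatorname{vio}_p(K)\gtrsim N^{-2r/d}(\log N)^{-2r}.$$

*Proof.* For $d=2$ this follows from Lemma 4(ii). Let $d\ge3$ and $n\in\mathbb N$, and fix $z_*\in Z$. Given $y$, define a probability measure $\pi_i(x_i)$ on $Z$ by
$$\pi_i(x_i)=\chi(nx_i-a+1)\,\delta_{y_{i,a}}+\big(1-\chi(nx_i-a+1)\big)\,\delta_{z_*}\qquad\text{for }\tfrac{a-1}n\le x_i\le\tfrac an,$$
where $\delta_z$ is the unit mass at $z$. Let $F_y(x)$ be the integral of $f$ against the product of these measures:
$$F_y(x)=-1+\sum_{i<j}\ \sum_{z\not\perp z'}\pi_i(x_i)(z)\,\pi_j(x_j)(z').$$
Then $0\le F_y\le d^2/2$. Moreover, $F_y=f(y_S)$ on the cube $\Omega_S$ of side $1/(2n)$ concentric with the $S$-th grid cell.

Each summand is a product of two smooth univariate functions with derivatives of order $j$ bounded by $O(n^j)$. Each factor thus has Hölder norm of order $r$ bounded by $O(n^r)$. Hence
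$$u_y:=\varepsilon F_y\in U^r\qquad\text{with }\varepsilon=c_0n^{-2r},$$
where $c_0>0$ is independent of $n$ and $y$.

With $\delta$ from Proposition 11, suppose that
$$\operatorname{app}_1(K)<2^{-d}\,\frac{\delta\varepsilon}4\qquad\text{and}\qquad\operatorname{vio}_p(K)\le(2n)^{-d/p}\,\frac{\delta\varepsilon}4.\tag{4.3}$$
By the second inequality and Hölder's inequality, the affine functionals
$$\lambda_S(v):=\frac{\delta}4+\frac{(2n)^d}{\varepsilon}\int_{\Omega_S}v\,dx$$
are nonnegative on $K$. By the first, there are $v_y\in K$ with $\|v_y-u_y\|_1\le2^{-d}\delta\varepsilon/4$. The matrix $M(S,y)=\lambda_S(v_y)$ then satisfies, for every $y$,
$$\mathbb E_S|M(S,y)-f(y_S)|\le\frac\delta4+\frac{2^d}\varepsilon\|v_y-u_y\|_1\le\frac\delta2.$$
In particular, $\mathbb EM\le d^2$.

Decompose $M$ by Lemma 3, and apply Lemma 12 with $\eta=\delta/(2d^2)$ to the terms of rank at most $\kappa$. All terms are nonnegative, so this changes $M$ by at most $\delta/2$ in the mean. The result is a sum of blocks with $\sum_bm_b^2\lesssim N$. Proposition 11 gives $n^d\le c_1N(\log N)^d$.

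Now let $n$ be the least integer for which this inequality fails. Then $n\eqsim N^{1/d}\log N$, and one of the inequalities in (4.3) is false. This proves the assertion. $\square$

## 5 Applications

### 5.1 Optimal Rates of Set-Convergence

**Corollary 14.** Let $d\ge2$ and $1\le p\le\infty$.

1. If $0<r\le1$, then both $E_p^{\rm in}(N)$ and $E_\infty(N)$ lie between constant multiples of
$$N^{-2r/d}(\log N)^{-2r}\qquad\text{and}\qquad N^{-2r/d}(\log N)^d.$$
The lower bound holds for all $r>0$.
2. For all $r>0$, with $r'=\min\{r,1\}$,
$$N^{-\min\{r,\ 1/p+2r/d\}}(\log N)^{-c}\lesssim E_p(N)\lesssim N^{-\min\{r',\ 1/p+2(r'-1/p)/d\}}(\log N)^c.$$
For fixed $r$ and $p$, both exponents tend to $\min\{r,1/p\}$ as $d\to\infty$.

*Proof.* Combine Theorems 6, 7 and 13 with Lemma 4(ii), using $\operatorname{app}_1\le\operatorname{app}_p$ and $\mathbb B^r\subset\mathbb B^{r'}$. $\square$

In $L^2(\Omega)$, then, the best exponent available in all dimensions is $\min\{r,1/2\}$. No fixed amount of mixed smoothness improves on the Monte Carlo rate.

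The lower bound also applies to every particular trial space.

**Corollary 15.** Let $X\subset L^\infty(\Omega)$ be a finite dimensional space that contains the constants and approximates every element of $\mathbb B^r$ uniformly to within $\varepsilon\le1/2$. Then every formulation of $C\cap X$ has size at least
$$c\,\varepsilon^{-d/(2r)}|\log\varepsilon|^{-d}.$$

*Proof.* Lemma 4(i) gives $\operatorname{app}_1(C\cap X)\le2\varepsilon$, and the violation is zero. By Theorem 13, the size $N$ satisfies $N(\log N)^d\gtrsim\varepsilon^{-d/(2r)}$. $\square$

For the Haar sparse grid, take $r=1$ and use (2.1). For the piecewise linear sparse grid, take $r=2$ and $\varepsilon\eqsim J^{d-1}4^{-J}$ [4]. In both cases, imposing the bounds on a space of dimension $D$ requires size $D^{d/2}$, up to logarithms. In the Haar case, Theorem 6 shows that this size is sufficient.

### 5.2 Variational Problems

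**Example 16** (Projection and control problems). Every $u\in U^r$ solves $\min_{v\in C}\|v-g\|_2$ for $g=u$. Suppose that a set $K\subset C$ is chosen in advance and yields solutions of all these problems with error at most $\varepsilon\le1/2$. By Theorem 13, its size is at least $c\,\varepsilon^{-d/(2r)}|\log\varepsilon|^{-d}$. The same holds for any family of control or obstacle problems whose solutions include the functions $u_y$. These functions are infinitely differentiable, so the loss is not caused by a singularity at a free boundary.

**Example 17** (A conic constraint in Sobolev spaces). Replace $C$ by $\{v\ge0\}$, and replace $\mathbb B^r$ by the unit ball of $H^r_{\rm mix}=H^r(0,1)\otimes\dots\otimes H^r(0,1)$. The lower bounds remain valid. Their proofs use only the inequality $v\ge0$, and the test functions are uniformly bounded in $H^r_{\rm mix}$.

For $1/2<r\le1$, the order $N^{-2r/d}$ is again attained in $L^2$, up to logarithms. Indeed, the tensor product Jackson inequality gives $\|Q_\ell u\|_2\lesssim2^{-r|\ell|}$. For $|\ell|>J$, choose $\ell'\le\ell$ with $|\ell'|=J$, and let $g_\ell\in\mathcal P_{\ell'}$ be the cellwise maximum of $|Q_\ell u|$. Then $\|g_\ell\|_2\le2^{(|\ell|-J)/2}\|Q_\ell u\|_2$. Hence
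$$v:=\Pi_Ju+\sum_{|\ell|>J}g_\ell\in V_J\qquad\text{satisfies}\qquad v\ge u\ge0,\qquad\|v-u\|_2\lesssim J^{d-1}2^{-rJ}.$$
For even $J$, Lemma 5 describes the nonnegative elements of $V_J$ by $N_J$ inequalities.

## 6 Conclusion

The use of nonnegative generators proposed in [5] extends to Haar sparse grids once the single-scale basis is replaced by the grids in (3.1). For mixed Hölder smoothness $r\le1$, the resulting rate $N^{-2r/d}$ is optimal, up to logarithms, among all feasible discretizations covered by Definition 1. For every $r>0$, no such discretization has an algebraic rate independent of $d$.

Two gaps remain. For $r>1$ and sufficiently large $\kappa$, Theorems 6 and 13 together with (3.3) place the optimal exponent for feasible discretizations between $\max\{2,r\}/d$ and $2r/d$, but do not determine it. For $d\ge3$, $p<\infty$ and $1/p<r\le1$, the two exponents for $E_p$ differ by at most $2/(dp)$.

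Finally, the lower bounds concern the size of convex feasible sets fixed in advance. They are not running time bounds, and they do not apply to nonconvex constructions such as clipping a sparse grid function.

## References

[1] A. Backurs, N. Dikkala, and C. Tzamos. Tight hardness results for maximum weight rectangles. In *Proc. ICALP*, 2016.

[2] A. Bishnoi, F. Ihringer, and V. Pepe. A construction for clique-free pseudorandom graphs. *Combinatorica*, 40:307–314, 2020.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[4] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numer.*, 13:147–269, 2004.

[5] S. Dahlke and T. M. Surowiec. Wavelet-based approximations of pointwise bound constraints in Lebesgue and Sobolev spaces. Preprint, 2020.

[6] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.*, 29:462–478, 2004.

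[7] Y. Dikstein and I. Dinur. Agreement testing theorems on layered set systems. In *Proc. FOCS*, 2019.

[8] D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic cross approximation*. Birkhäuser, 2018.

[9] Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

[10] F. Franzelin and D. Pflüger. Limiting ranges of function values of sparse grid surrogates. In *Sparse Grids and Applications – Miami 2016*. Springer, 2018.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[12] T. Gur, N. Lifshitz, and S. Liu. Hypercontractivity on high dimensional expanders. In *Proc. STOC*, 2022.

[13] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015. arXiv:1411.6317.

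[15] R. Lidl and H. Niederreiter. *Finite fields*. Cambridge University Press, second edition, 1997.

[16] U. Mosco. Convergence of convex sets and of solutions of variational inequalities. *Advances in Math.*, 3:510–585, 1969.

[17] M. H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM J. Comput.*, 20:1034–1045, 1991.

[18] A. Pinkus. *$n$-Widths in approximation theory*. Springer, 1985.

[19] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 1:1–305, 2008.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
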